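# Phase Transitions in Topological Schrödinger Bridges

Claude

*Autonomous unpublished manuscript*

## Abstract

With a Brownian reference, the Schrödinger bridge between two i.i.d. signals splits into independent scalar bridges. The *topological Schrödinger bridge* (𝒯SB) instead uses heat diffusion on a graph or simplicial complex. We ask whether this change alone can create collective behavior, and show that it can. We take both endpoints to be the same white noise with $q$ generic levels and reduce the bridge, to leading order in $\log q$, to a minimization over sets of simplices. Under strong diffusion this gives a threshold determined by a Betti number. On bounded-degree expanders, with the single-site law and a large diffusion rate held fixed, we prove a *first-order phase transition*. As the reference noise crosses a critical value, the bridge jumps from copying almost all coordinates of its input to resampling almost all of them. At the critical value the two phases coexist and the coupling has long-range order. On an interval of larger noise levels, the conditional law of the output *shatters* into exponentially many distant clusters. There, every local sampler, and every policy with a size-independent Lipschitz constant, is asymptotically wrong on at least a quarter of the coordinates.

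## 1 Introduction

The Schrödinger bridge (SB) is the process with prescribed initial and final laws that is closest in relative entropy to a reference process (Léonard, 2014). For signals on graphs and simplicial complexes, Yang (2025) took the reference to be a diffusion driven by a graph or Hodge Laplacian. That work solved the Gaussian case and learned the optimal policy with topological neural networks (TNNs) in general. Wyrwal et al. (2026) developed the zero-noise counterpart.

The available theory describes well-behaved situations. Gaussian bridges depend analytically on the noise level (Janati et al., 2020; Yang, 2025). Smooth, strongly log-concave endpoints give dimension-free bounds on the Schrödinger potentials (Chewi & Pooladian, 2023). For log-concave graphical models, the scores of diffusion models are approximately local (Gottwald et al., 2025).

However, the topological reference couples coordinates even when the data do not. This raises a question with no Brownian analogue: ***can the topology alone make a bridge between two white noises undergo a phase transition?*** We answer it in three steps.

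(i) For quantized white noise, we approximate the bridge cost by an explicit minimum over sets of simplices, and show that the set of coordinates changed by the bridge is a near-minimizer. Under strong diffusion the objective becomes homological.

(ii) On expanders, we prove that the 𝒯SB has a first-order transition, with phase coexistence and a critical window of relative width $O(n^{-1/2})$.

(iii) We find an interval of noise levels on which the optimal coupling cannot be approximated by local or Lipschitz policies.

The closest earlier results lie outside SB theory, and we borrow ideas from each. All-or-nothing transitions, and first-moment bounds on overlaps, are known in Bayesian inference with random designs (Reeves et al., 2019; Niles-Weed & Zadik, 2021). Expansion excludes mixed states in the random-cluster model (Helmuth et al., 2023). Shattering and overlap gaps obstruct algorithms for random constraint problems (Achlioptas & Coja-Oghlan, 2008; Gamarnik & Sudan, 2017; El Alaoui & Gamarnik, 2024). In those settings the Gibbs weight is explicit. Here it contains two unknown potentials, which force both marginals to remain i.i.d. To our knowledge, no phase transition has previously been proved for an SB between product measures.

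**Notations.** We index the signal-carrying simplices by $[n]$. For $U\subseteq[n]$, $M_{UU}$ is a principal submatrix and $m(U)=\min\{|U|,n-|U|\}$. The endpoints of the bridge are $(X,Y)$. Expectation with independent endpoints is $\mathbb E_\otimes$. "With high probability" (w.h.p.) refers to $n\to\infty$ with the single-site law and diffusion rate fixed.

## 2 Background

### 2.1 Topological Schrödinger Bridge Problem

Let $L\succeq0$ be a symmetric graph or Hodge Laplacian. The reference is the heat diffusion
$$dX_t=-cLX_t\,dt+g\,dW_t,\qquad 0\le t\le1.\tag{1}$$
The 𝒯SB is a mixture of bridges of (1), so it is determined by its endpoint coupling $\pi$.

The transition kernel of (1) is $\mathcal N(\Psi x,K)$, with $\Psi=e^{-cL}$ and $K=g^2\int_0^1e^{-2ctL}dt$. The only term of its log-density involving both endpoints is $x^\top My$, where
$$M=\Psi K^{-1}=g^{-2}\phi(cL),\qquad \phi(z)=\frac z{\sinh z},\quad\phi(0)=1.\tag{2}$$
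Terms involving one endpoint are constant over couplings. Hence, when both endpoints have law $\nu$, the coupling $\pi$ solves
$$\mathcal S=\min_{\pi\in\Pi(\nu,\nu)}\Big\{D_{\rm KL}(\pi\Vert\nu\otimes\nu)+\mathbb E_\pi\mathcal E\Big\},\qquad \mathcal E(x,y)=\tfrac12(x-y)^\top M(x-y).\tag{3}$$
For singular $\nu$ we take (3) as the definition. The other linear references of Yang (2025) also give (3), with a different $M\succ0$.

### 2.2 Quantized White Noise

**Definition 1.** Let $q\ge2$ and $N=2q^2$. Let $A\subset\{0,\dots,N-1\}$ have $q$ elements, and suppose each nonzero integer is a difference of two elements of $A$ in at most $r$ ways. A *$(q,r)$-noise* is the law $\nu$ of a signal with i.i.d. coordinates $X_i=(a_i+j_i)/N$. Here the *label* $a_i$ is uniform on $A$, and the *jitter* $j_i\in[0,\frac12]$ is independent of $a_i$, with an arbitrary law.

The jitter may be zero, or it may be chosen so that $\nu$ has a smooth density.

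**Example 2 (Sidon levels).** For an odd prime $q$, the set $A=\{2qk+(k^2\bmod q):0\le k<q\}$ has $r=1$ (Erdős & Turán, 1941).

**Example 3 (Generic levels).** Choose $A$ uniformly at random. If a difference $d$ occurs $2k$ times, then $A$ contains $k$ disjoint pairs $\{a,a+d\}$. Summing over $d$, this has probability at most $N\binom Nk(q/N)^{2k}\le N/k!$. Taking $k=\lceil3\log q/\log\log q\rceil$ shows that all but a vanishing fraction of level sets have $r=o(\log q)$.

From now on $\nu$ is a $(q,r)$-noise. We write $\Delta(x,y)\subseteq[n]$ for the set of coordinates whose labels differ, and $\Delta=\Delta(X,Y)$.

## 3 Topological Bridges Between White Noises

Copying a label costs $\log q$ nats of mutual information. Resampling a set $U$ of coordinates, within the tolerance allowed by $M$, costs roughly the capacity of a Gaussian channel. This suggests defining
$$F(U)=(n-|U|)\log q+\tfrac12\log\det(I+M_{UU}),\qquad F_*=\min_{U\subseteq[n]}F(U).\tag{4}$$

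**Theorem 4.** *For every $n$ and every $0\preceq M\preceq q^4I$,*
$$F_*-(4+\log r)n\le\mathcal S\le F_*+3n,\qquad \mathbb E_\pi F(\Delta)\le F_*+(7+\log r)n.$$

*Proof sketch.* Appendix B contains the full proof.

1. When two labels differ, their difference is spread over about $q^2$ values. At the resolution of $M$ it behaves like a continuous variable, which bounds $\mathbb E_\otimes[e^{-\mathcal E};\Delta=U]$ by a Gaussian integral.
2. A matching coupling reveals the labels outside $U$ and a noisy measurement on $U$, and then samples from the posterior. ∎

**Strong diffusion.** Let $L$ be the combinatorial Hodge Laplacian on $k$-simplices, with $\|L\|\le\Lambda$ and $\Lambda\ge1$. Let $P$ be the projection onto $\ker L$. Its rank $b$ is the $k$-th Betti number. For $R\subseteq[n]$, let $b(R)$ be the dimension of the space of harmonic signals supported in $R$.

**Corollary 5 (Homological threshold).** *Let $g=q^{-\tau}$ with $0\le\tau\le2$. Take $c$ so large that $\phi(c\lambda)\le g^2$ for every nonzero eigenvalue $\lambda$ of $L$. Put $\Phi(R)=|R|-\tau b(R)$ and $\zeta=(8+\log(r\Lambda))/\log q$. Then the set of copied labels satisfies*
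$$\mathbb E_\pi\Phi([n]\setminus\Delta)\le\min_R\Phi(R)+\zeta n.$$
*If $P$ has constant diagonal, the expected fraction of copied labels is*

- *at most $\zeta/(1-\tau b/n)$ when $\tau b<n$;*
- *at least $1-\zeta/(\tau b/n-1)$ when $\tau b>n$.*

The diagonal is constant whenever the automorphisms act transitively on $k$-simplices. For large $q$ and generic levels, the bridge then switches from copying almost nothing to copying almost everything at
$$g\approx q^{-n/b},$$
provided $b>n/2$. Below this noise level, the harmonic component acts as a system of parity checks. It makes the bridge reproduce even the modes that the reference erases.

For edge flows on a graph, $b(R)$ is the cycle rank of $R$. In that case $q^{-\Phi(R)}$ is proportional to the random-cluster weight of Fortuin & Kasteleyn (1972), with cluster weight $1/g$.

## 4 First-Order Transition on Expanders

Corollary 5 becomes sharp only as $q\to\infty$. We now prove a discontinuity as $n\to\infty$ with the single-site law fixed.

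**Definition 6.** A matrix $L\succeq0$ is a *$(\Lambda,h)$-expander* if $L_{ii}=1$, $\|L\|\le\Lambda$, and
$$\sum_{i\in U,\,j\notin U}L_{ij}^2\ge h\,m(U)\qquad\text{for all }U\subseteq[n].$$

For node signals, take a graph with degrees at most $D$ and edge expansion $h_0$. Its normalized Laplacian is a $(2,h_0/D^2)$-expander. For edge flows on the same graph, with incidence matrix $B_1$, the operator $\frac12B_1^\top B_1$ also qualifies, because the line graph is again an expander.

The next lemma shows that the heat reference penalizes the boundary between copied and resampled coordinates.

**Lemma 7 (Cut inequality).** *If $0\preceq L\preceq\Lambda I$, then for every $U$ and $c\ge0$,*
$$\log\det(e^{-cL})_{UU}\ge-c\operatorname{Tr}L_{UU}+\frac{c\Lambda-1+e^{-c\Lambda}}{\Lambda^2}\sum_{i\in U,\,j\notin U}L_{ij}^2.$$

Fix $\varepsilon\in(0,\frac14]$ and define the two phases
$$\mathsf{Copy}=\{|\Delta|\le\varepsilon n\},\qquad\mathsf{Resample}=\{|\Delta|\ge(1-\varepsilon)n\}.$$

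**Theorem 8 (First-order transition).** *For every $\Lambda\ge1$ and $h>0$ there is $c_0=c_0(\Lambda,h,\varepsilon)$ with the following property. Fix $c\ge c_0$ and a $(q,r)$-noise with $q\ge e^{\Lambda c}$ and $r\le c$. Put $g_*=q^{-1}e^{-c/2}$. Every sequence of $(\Lambda,h)$-expanders has critical values $g_n\in[c^{-6}g_*,c^6g_*]$ such that, whenever $\delta_n\to0$ and $\delta_n\sqrt n\to\infty$:*

*(a) $\mathsf{Resample}$ holds w.h.p., uniformly for $g\ge(1+\delta_n)g_n$. $\mathsf{Copy}$ holds w.h.p., uniformly for $q^{-2}\le g\le g_n/(1+\delta_n)$.*

*(b) At $g=g_n$ each phase has probability tending to $\frac12$. In particular,*
$$\frac1{n^2}\sum_{i,j}\operatorname{Cov}_\pi(\mathbf 1_{i\in\Delta},\mathbf 1_{j\in\Delta})\ge\big(\tfrac12-\varepsilon\big)^2-o(1).$$

*(c) For large $n$, the transport cost $\mathbb E_\pi\mathcal E/n$ drops by at least $\frac12c^{-8}$ between $g=(1+\delta_n)g_n$ and $g=g_n/(1+\delta_n)$.*

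*Proof sketch.* Appendix C contains the full proof.

1. The unknown potentials concentrate under every coupling, since their laws depend only on $\nu$. Lemma 7 then excludes intermediate values of $|\Delta|/n$.
2. The cost $\mathcal E/n$ takes separated values in the two phases.
3. Comparing the bridges at two noise levels shows that the phase with lower cost must occur at the lower noise level. ∎

By Example 3, the theorem applies with $c=\Lambda^{-1}\log q$ to almost all level sets when $q$ is large. The long-range order in (b) cannot be seen at either endpoint, since both $X$ and $Y$ are exactly i.i.d.

## 5 From the Transition to Topological Policy Models

A 𝒯SB-based model generates $Y$ from $X=x$ by simulating
$$dX_t=[-cLX_t+gZ^\theta_t(X_t)]\,dt+g\,dW_t\tag{5}$$
with a learned policy $Z^\theta$. We ask whether its output law $\hat\pi(\cdot|x)$ can approximate $\pi(\cdot|x)$.

**Local samplers.** The output is an arbitrary function of $x$ and $n$ independent seeds, and each seed affects $o(\sqrt n)$ coordinates, uniformly in $x$. If each simplex has at most $D\ge2$ neighbors, this includes Euler schemes for (5) with any TNN satisfying
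$$(\text{number of steps})\times(\text{depth})\le\frac{\log n}{3\log D}.$$

**Lipschitz samplers.** The output is the solution of (5) at time one, where each $Z_t^\theta$ has Euclidean Lipschitz constant at most $\frac13\log n$. The architecture is unrestricted.

**Error metric.** Let $\chi:\mathbb R\to\mathbb R$ equal $a$ on $[a/N,(a+\frac12)/N]$ for each integer $a$, and interpolate linearly in between. Set
$$d(y,y')=\frac1n\sum_i\min\{1,|\chi(y_i)-\chi(y_i')|\}.$$
On the support of $\nu$, this is the fraction of differing labels. Let $W_d$ be the associated 1-Wasserstein distance.

**Theorem 9 (Shattering).** *Assume the hypotheses of Theorem 8, enlarging $c_0$ if necessary, and let*
$$c^{70}g_*\le g\le e^{hc/(8\Lambda)}g_*.$$

*(a) Each $x$ has a family of clusters, each of $\pi(\cdot|x)$-mass at most $e^{-n}$, such that points in different clusters satisfy $d>\frac12$. W.h.p., $Y$ belongs to a cluster of $X$.*

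*(b) Every local or Lipschitz sampler satisfies*
$$\mathbb E_{X\sim\nu}W_d\big(\hat\pi(\cdot|X),\pi(\cdot|X)\big)\ge\tfrac14-o(1).$$

*(c) If such a sampler has final law $\nu$, its objective in (3) is at least $\mathcal S+(1-o(1))n$.*

*Proof sketch.* Appendix D contains the full proof. Two likely outputs for the same input are close in the $M$-norm. By Lemma 7, a typical output has no such neighbor at label distance in $(\frac14,\frac12]$, so the likely outputs form separated clusters. Both kinds of sampler obey concentration of measure and cannot spread their mass across these clusters. ∎

The obstruction comes from the reference. For $c=0$ and the same endpoints, a local sampler with one seed per coordinate is exact.

## 6 Discussion and Conclusion

**On the endpoints.** The constants are large and unoptimized, and we make no claim about any particular dataset. Evenly spaced levels have $r=q-1$ and fall outside Theorems 8 and 9. We also do not treat $g<q^{-2}$, which is why the homological threshold requires $b>n/2$.

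**On the domain.** Theorem 4 holds on every complex, but our proof of a discontinuity needs expansion. Whether the transition occurs on lattices remains open. The input $X$ acts on $Y$ like quenched disorder, which rounds first-order transitions in two-dimensional spin systems (Aizenman & Wehr, 1990). The answer may therefore depend on the dimension.

**Conclusion.** Heat diffusion on a bounded-degree graph can turn a bridge between two white noises into a system with coexisting phases and long-range order. It can also put the optimal coupling beyond the reach of local policies. Approximation guarantees for 𝒯SB-based models therefore need more than independent data and a local reference.

## References

- D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. *FOCS*, 2008.
- M. Aizenman and J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. *Comm. Math. Phys.*, 1990.
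- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- S. Chewi and A.-A. Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. *C. R. Math.*, 2023.
- A. El Alaoui and D. Gamarnik. Hardness of sampling solutions from the symmetric binary perceptron. arXiv:2407.16627, 2024.
- P. Erdős and P. Turán. On a problem of Sidon in additive number theory, and on some related problems. *J. London Math. Soc.*, 1941.
- C. Fortuin and P. Kasteleyn. On the random-cluster model I. *Physica*, 1972.
- D. Gamarnik and M. Sudan. Limits of local algorithms over sparse random graphs. *Ann. Probab.*, 2017.
- G. Gottwald, S. Liu, Y. Marzouk, S. Reich and X. Tong. Localized diffusion models. arXiv:2505.04417, 2025.
- T. Helmuth, M. Jenssen and W. Perkins. Finite-size scaling, phase coexistence, and algorithms for the random cluster model on random graphs. *Ann. Inst. H. Poincaré Probab. Statist.*, 2023.
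- H. Janati, B. Muzellec, G. Peyré and M. Cuturi. Entropic optimal transport between unbalanced Gaussian measures has a closed form. *NeurIPS*, 2020.
- C. Léonard. A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete Contin. Dyn. Syst.*, 2014.
- J. Niles-Weed and I. Zadik. It was "all" for "nothing": sharp phase transitions for noiseless discrete channels. arXiv:2102.12422, 2021.
- M. Nutz. *Introduction to Entropic Optimal Transport*. Lecture notes, 2022.
- G. Reeves, J. Xu and I. Zadik. All-or-nothing phenomena: from single-letter to high dimensions. arXiv:1912.13027, 2019.
- K. Wyrwal, İ. İ. Ceylan and A. Tong. Topological flow matching. arXiv:2606.15897, 2026.
- M. Yang. Topological Schrödinger bridge matching. *ICLR*, 2025. arXiv:2504.04799.

---

# Appendix

**Organization.** Appendix A controls the Schrödinger potentials. Appendices B, C and D prove the results of Sections 3, 4 and 5. Throughout, $0\preceq M\preceq q^4I$.

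## A Preliminaries on Schrödinger Potentials

We use two standard results.

**Schrödinger system** (Léonard, 2014; Nutz, 2022). For compactly supported marginals and a continuous cost, the minimizer of (3) is unique and has the form
$$\frac{d\pi}{d(\nu\otimes\nu)}=e^{u(x)+v(y)-\mathcal E(x,y)},\qquad u(x)=-\log\int e^{v(y)-\mathcal E(x,y)}\nu(dy).$$
The symmetric formula holds for $v$, and both functions are bounded on the support. Consequently $\mathcal S=\int(u+v)\,d\nu$, and every $\hat\pi\in\Pi(\nu,\nu)$ has objective
$$\mathcal S+D_{\rm KL}(\hat\pi\Vert\pi).\tag{A.1}$$

**Convex Poincaré inequality** (Boucheron et al., 2013, Theorem 3.17). If $X$ has independent coordinates in $[0,1]$ and $f$ is convex and differentiable, then $\operatorname{Var}f(X)\le\mathbb E|\nabla f(X)|^2$.

**Lemma A.1.** *Under every coupling in $\Pi(\nu,\nu)$,*
$$\mathbb P\big(|u(X)+v(Y)-\mathcal S|>t\big)\le16q^8n/t^2.$$

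*Proof.* We have
$$u(x)=\tfrac12x^\top Mx-\log\int e^{x^\top My+v(y)-y^\top My/2}\nu(dy).$$
This is a difference of two convex functions. On $[0,1]^n$, the gradient of each is $M$ applied to a point of $[0,1]^n$, so it has norm at most $q^4\sqrt n$. Hence $u(X)$ has standard deviation at most $2q^4\sqrt n$, and so does $v(Y)$. Chebyshev's inequality gives the claim. ∎

Define the *weight* of an event $G$ by $\mathsf W(G)=e^{\mathcal S}\mathbb E_\otimes[e^{-\mathcal E};G]$. Taking $t=n^{2/3}$ gives
$$\pi(G)\le16q^8n^{-1/3}+e^{n^{2/3}}\mathsf W(G).\tag{A.2}$$
Thus events of exponentially small weight have vanishing probability, uniformly in $M$.

## B Detailed Proofs of Theorem 4 and Corollary 5

Put $\kappa=3+\log r$ and $\alpha=\|M\|/(32q^4)\le\frac1{32}$. Let $\bar x=\lfloor Nx\rfloor/N$ be the signal without its jitter. The coordinates of $(x-y)-(\bar x-\bar y)$ have absolute value at most $1/(2N)$. Therefore
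$$\mathcal E(\bar x,\bar y)\le2\mathcal E(x,y)+2\alpha n.\tag{B.1}$$

### B.1 Step 1: Bound the contribution of each set

**Lemma B.1.** *For every $U$,*
$$\mathbb E_\otimes[e^{-\mathcal E};\Delta=U]\le\exp\big(\kappa|U|+\alpha n-F(U)\big).$$

*Proof.* Let $k=|U|$. The vector $z=N(\bar X-\bar Y)$ has integer entries with $|z_i|<N$. Any given such vector with support $U$ has probability at most $q^{-(n-k)}(r/q^2)^k$.

Set $Q=(I+M_{UU})/N^2$, so that $Q\preceq I$. Regard $z$ as an element of $\mathbb Z^U$. By (B.1),
$$\mathcal E(X,Y)\ge\frac{z^\top M_{UU}z}{4N^2}-\alpha n\ge\frac{z^\top Qz}4-\frac k4-\alpha n.$$
The average of $t^\top Qt$ over the unit cube centered at $z$ is $z^\top Qz+\operatorname{Tr}Q/12$. Jensen's inequality on each cube gives
$$\sum_{z\in\mathbb Z^U}e^{-z^\top Qz/4}\le e^{k/48}\int_{\mathbb R^U}e^{-t^\top Qt/4}dt=e^{k/48}(4\pi)^{k/2}N^k\det(I+M_{UU})^{-1/2}.$$
Combine these bounds, using $N/q^2=2$ and $\frac14+\frac1{48}+\log(2\sqrt{4\pi})<3$. ∎

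### B.2 Step 2: Construct a coupling for each set

**Lemma B.2.** *For every $U$,*
$$\mathcal S\le F(U)+2|U|+2\alpha n\le F(U)+3n.$$

*Proof.* We use the standard device of posterior resampling. Let $X\sim\nu$, and let $\xi\sim\mathcal N(0,I_U)$ be independent of $X$. Observe
$$O=\big(\bar X_{U^c},\ M_{UU}^{1/2}X_U+\xi\big).$$
Given $O$, let $Y$ be an independent copy of $X$. Then $Y\sim\nu$. Data processing and the Gaussian maximum-entropy bound, with $\operatorname{Cov}X\preceq I$, give $I(X;Y)\le I(X;O)\le F(U)$.

The conditional mean is the best mean-square predictor, so
$$\mathbb E|M_{UU}^{1/2}(X_U-Y_U)|^2=2\,\mathbb E|M_{UU}^{1/2}(X_U-\mathbb E[X_U|O])|^2\le2\,\mathbb E|\xi|^2=2|U|.$$
Outside $U$ the labels agree, so $|X_i-Y_i|\le1/(2N)$. Splitting $X-Y$ between $U$ and $U^c$ gives
$$\mathbb E\mathcal E\le2|U|+\|M\|n/(4N^2)=2|U|+2\alpha n.\qquad∎$$

### B.3 Step 3: Conclude

*Proof of Theorem 4.* Lemma B.2 gives the upper bound on $\mathcal S$. The Gibbs variational inequality and Lemma B.1 give
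$$\mathcal S\ge\mathbb E_\pi F(\Delta)-\log\mathbb E_\otimes e^{F(\Delta)-\mathcal E}\ge\mathbb E_\pi F(\Delta)-(\log2+\kappa+\alpha)n.$$
Since $\log2+\kappa+\alpha\le4+\log r$, both remaining claims follow. ∎

*Proof of Corollary 5.* We first show that every nonzero principal minor of $P$ is at least $\Lambda^{-n}$. Suppose $P_{JJ}$ is invertible. Extend $J$ to a set $J'$ of size $b$ with $P_{J'J'}$ invertible. Fischer's inequality and $P\preceq I$ give $\det P_{JJ}\ge\det P_{J'J'}$.

Let $T=[n]\setminus J'$. Apply Jacobi's complementary minor identity to $t(L+tI)^{-1}$, which tends to $P$ as $t\downarrow0$. This gives
$$\det P_{J'J'}=\frac{\det L_{TT}}{\prod_{\lambda\ne0}\lambda},$$
where the product runs over the nonzero eigenvalues of $L$. The numerator is a positive integer and the denominator is at most $\Lambda^n$, as required.

Now let $\beta=g^{-2}\ge1$ and $R=U^c$. The matrix $P_{UU}$ has rank $p=b-b(R)$, and $\beta P\preceq M\preceq\beta P+I$. Expanding in principal minors for the lower bound, we obtain
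$$\Lambda^{-n}\beta^p\le\det(I+M_{UU})\le3^n\beta^p.$$
Hence $F(U)-(\Phi(R)+\tau b)\log q$ lies in $[-\frac n2\log\Lambda,\frac n2\log3]$. Theorem 4 gives the first claim.

Harmonic signals supported in $R$ are eigenvectors of $P_{RR}$ with eigenvalue one. If $P$ has constant diagonal, then $b(R)\le\operatorname{Tr}P_{RR}=|R|b/n$. Thus $\Phi(R)\ge|R|(1-\tau b/n)$, with equality for $R=\emptyset$ and $R=[n]$. The last two claims follow. ∎

## C Detailed Proofs of Lemma 7 and Theorem 8

### C.1 Preliminaries for the proof

*Proof of Lemma 7.* Let $V$ have columns $(e_i)_{i\in U}$. Put $A_t=V^\top e^{-tL}V$ and $G(t)=\log\det A_t$. Then $G(0)=0$ and $G'(0)=-\operatorname{Tr}L_{UU}$.

The matrix $V_t=e^{-tL/2}VA_t^{-1/2}$ has orthonormal columns. With $C_t=V_t^\top LV_t$, differentiation gives
$$G''(t)=\operatorname{Tr}(V_t^\top L^2V_t)-\operatorname{Tr}C_t^2=\|LV_t-V_tC_t\|_F^2.$$
Moreover,
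$$LV_t-V_tC_t=e^{-tL/2}\big(LV-VA_t^{-1/2}C_tA_t^{1/2}\big)A_t^{-1/2}.$$
The first factor has singular values at least $e^{-t\Lambda/2}$. The last has singular values at least one, because $A_t\preceq I$. The rows of the middle factor indexed by $U^c$ form $L_{U^cU}$. Hence $G''(t)\ge e^{-t\Lambda}\|L_{U^cU}\|_F^2$. Integrating twice proves the lemma. ∎

For the rest of the paper, write
$$w=\log c,\qquad\sigma=\frac{hc}{4\Lambda},\qquad g=g_*e^{-s},\qquad\beta=g^{-2}=q^2e^{c+2s}\le q^4.$$
We take $c$ large in terms of $\Lambda,h,\varepsilon$. Then $w$ dominates fixed constants, and $\sigma$ dominates fixed multiples of $w$. Testing Definition 6 on a singleton gives $h\le(L^2)_{ii}\le\Lambda$, so $\sigma\le c/4$.

We have $e^{-z}\le\phi(z)\le(1+2z)e^{-z}$ for $z\ge0$. The lower bound and Lemma 7, with $c\Lambda\ge2$, yield
$$F(U)\ge n\log q+s|U|+\sigma m(U).\tag{C.1}$$
If $s\ge-c/4$, then $M\succeq\beta e^{-c\Lambda}I\succeq I$. The upper bound on $\phi$ now gives $I+M\preceq(2+4c\Lambda)\beta e^{-cL}$. Together with Lemma B.2 for $U=\emptyset$ and $U=[n]$, this yields
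$$F([n])+3n\le n(\log q+s+w),\qquad\mathcal S\le n(\log q+\min\{0,s\}+w).\tag{C.2}$$

Let $F_\lambda$ denote (4) with $\lambda M$ in place of $M$. If $\lambda M\preceq q^4I$, Lemma B.1 and $r\le c$ give, for every family $\mathcal U$ of sets,
$$\mathbb E_\otimes[e^{-\lambda\mathcal E};\Delta\in\mathcal U]\le\exp\Big(2wn-\min_{\mathcal U}F_\lambda\Big).\tag{C.3}$$
Finally, when $M\succeq I$, comparison of eigenvalues gives
$$F_{1/2}(U)\ge F(U)-|U|,\qquad F_\lambda(U)\ge F(U)+\tfrac12|U|\log(\lambda/2).\tag{C.4}$$

### C.2 Step 1: Exclude mixed states

By (A.2) and (C.3), w.h.p. $F(\Delta)<\mathcal S+3wn$. For $s\ge-c/4$, (C.1) and (C.2) give
$$F(U)-\mathcal S\ge\sigma m(U)-wn+\begin{cases}s|U|,&s\ge0,\\|s|(n-|U|),&s\le0.\end{cases}$$
Since $\sigma\varepsilon\ge4w$, we have $m(\Delta)<\varepsilon n$ w.h.p., so one of the two phases holds. Since $\varepsilon\le\frac14$, the same inequality excludes $\mathsf{Resample}$ for $s\ge6w$. It excludes $\mathsf{Copy}$ for $-c/4\le s\le-6w$.

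It remains to treat $s<-c/4$. The ratio $\det(I+M)/\det(I+M_{UU})$ is the determinant of a Schur complement, so it increases with $M$. Hence $F(U)-F([n])$ increases as $s$ decreases. Comparing with $s=-c/4$, every $U$ with $|U|\le(1-\varepsilon)n$ satisfies
$$F(U)-\mathcal S\ge F(U)-F([n])-3n\ge(\varepsilon c/4-w)n\ge3wn.$$
So $\mathsf{Resample}$ holds w.h.p. in this range as well.

### C.3 Step 2: Separate the costs of the two phases

Let $|s|\le7w$ and $\eta=c^{-8}$. We claim that w.h.p.
$$\mathsf{Resample}\ \Rightarrow\ \mathcal E\ge\eta n,\qquad\mathsf{Copy}\ \Rightarrow\ \mathcal E\le\eta n/4.\tag{C.5}$$
In this range $\beta\le c^{14}q^3$. Since $q\ge e^c$, we have $c^8M\preceq q^4I$ and $\alpha\le e^{-c/2}$.

For the first implication, set $\lambda=c^8$. On $\{\mathcal E<\eta n\}$ we have $e^{-\mathcal E}\le e^ne^{-\lambda\mathcal E}$. On $\mathsf{Resample}$ we have $|\Delta|\ge3n/4$. By (C.3), (C.4) and $\mathcal S\le F_*+3n$,
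$$\mathsf W(\mathsf{Resample},\ \mathcal E<\eta n)\le\exp\Big(n\big[4+2w-\tfrac38(8w-\log2)\big]\Big)\le e^{-n}.$$

For the second, on $\{\mathcal E>\eta n/4\}$ we have $e^{-\mathcal E}\le e^{-\eta n/8}e^{-\mathcal E/2}$. Lemma B.2 gives $\mathcal S\le n\log q+2\alpha n$. For $|U|\le n/2$, (C.1) gives $F(U)\ge n\log q+\sigma|U|/2$. Applying Lemma B.1 to $M/2$ and using (C.4),
$$\begin{aligned}
\mathsf W(\mathsf{Copy},\ \mathcal E>\eta n/4)&\le e^{(3\alpha-\eta/8)n}\sum_Ue^{(\kappa+1-\sigma/2)|U|}\\
&\le\exp\Big(n\big[3\alpha-\eta/8+e^{2w-\sigma/2}\big]\Big).
\end{aligned}$$
The two positive terms in the bracket are exponentially small in $c$, so the weight is at most $e^{-\eta n/16}$. Now (A.2) proves (C.5).

### C.4 Step 3: Compare two noise levels

Index $\pi,\mathcal S,\mathcal E$ by $\beta$, and note that $\mathcal E_\beta=\beta\mathcal E_1$. Under $\pi_\beta$, Markov's inequality gives $\log(d\pi_{\beta'}/d\pi_\beta)\le t$ with probability at least $1-e^{-t}$. Lemma A.1 applies under $\pi_\beta$ to the potentials of both bridges. Therefore, for either order of $\beta$ and $\beta'$,
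$$\mathcal S_{\beta'}-\mathcal S_\beta\le(\beta'/\beta-1)\,\mathcal E_\beta(X,Y)+3t\tag{C.6}$$
with $\pi_\beta$-probability at least $1-e^{-t}-32q^8n/t^2$.

Let $\beta$ and $\beta'=\rho\beta$ be any sequences in the range $|s|\le7w$, with $1+\delta_n\le\rho\le2$. We claim that
$$\min\{\pi_\beta(\mathsf{Copy}),\ \pi_{\beta'}(\mathsf{Resample})\}\to0.\tag{C.7}$$
Otherwise both probabilities stay bounded below along a subsequence. Choose $t=n^{3/4}\delta_n^{1/2}$, so that $\sqrt n\ll t\ll\delta_nn$. Each of the two events then intersects the events in (C.5) and (C.6) for its own bridge. This gives the deterministic inequalities
$$\mathcal S_{\beta'}-\mathcal S_\beta\le\frac{(\rho-1)\eta n}4+3t,\qquad\mathcal S_\beta-\mathcal S_{\beta'}\le-\frac{(\rho-1)\eta n}\rho+3t.$$
Adding them gives $0\le-\delta_n\eta n/4+6t$, which fails for large $n$.

### C.5 Step 4: Locate the critical point

Applying (A.1) in both directions gives
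$$D_{\rm KL}(\pi_\beta\Vert\pi_{\beta'})+D_{\rm KL}(\pi_{\beta'}\Vert\pi_\beta)=(\beta'-\beta)\big(\mathbb E_{\pi_\beta}\mathcal E_1-\mathbb E_{\pi_{\beta'}}\mathcal E_1\big).$$
Since $0\le\mathcal E_1\le n/2$, Pinsker's inequality shows that $\pi_\beta$ is continuous in total variation. By Step 1, for large $n$ there is therefore $\beta_n=g_n^{-2}$, with $|s|\le6w$, such that $\pi_{\beta_n}(\mathsf{Copy})=\frac12$. Step 1 also gives $\pi_{\beta_n}(\mathsf{Resample})\to\frac12$. The covariance average in (b) equals $\operatorname{Var}(|\Delta|/n)$, so (b) follows.

For (a), Step 1 covers $|s|\ge6w$. Suppose that $|s|\le6w$ and $\beta\ge(1+\delta_n)\beta_n$. We can pass from $\beta_n$ to $\beta$ in a number of steps bounded independently of $n$, each with ratio in $[1+\delta_n,2]$. At each step, (C.7) and Step 1 show that $\mathsf{Copy}$ holds w.h.p. The same argument downward gives $\mathsf{Resample}$ for $\beta\le\beta_n/(1+\delta_n)$. The sequences were arbitrary, so the convergence is uniform.

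Finally, $\mathcal E/n\le q^4/2$ is bounded. By (a) and (C.5), the drop in (c) is at least $3\eta/4-o(1)$. ∎

## D Detailed Proof of Theorem 9

The assumed range is $-\sigma/2\le s\le-70w$. In this range, (C.1) and (C.2) give
$$\mathcal S\le n(\log q-69w),\qquad F(U)\ge n\log q+\sigma|U|/2\quad\text{for }|U|\le n/2.\tag{D.1}$$

### D.1 Step 1: Construct the clusters

By (C.3) and (C.4) with $\lambda=\frac12$, together with $\mathcal S\le F_*+3n$,
$$\mathsf W(\mathcal E>8wn)\le e^{(4-2w)n}\le e^{-2n}.\tag{D.2}$$

Call $a\in(A/N)^n$ a *neighbor* of $y$ if $\mathcal E(\bar y,a)\le65wn$. The law of $\bar Y$ is uniform on $q^n$ points and is itself a $(q,r)$-noise. Applying (C.3) to it, the expected number of neighbors of $Y$ with $\Delta(Y,a)\in\mathcal U$ is at most
$$q^n\exp\Big(67wn-\min_{\mathcal U}F\Big).$$
By (D.1), this is at most $e^{67wn}$ for neighbors with $d\le\frac14$. It is at most $e^{(67w-\sigma/8)n}$, which tends to zero, for neighbors with $\frac14<d\le\frac12$.

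Call $y$ *good* if it has at most $e^{68wn}$ neighbors of the first kind and none of the second. By Markov's inequality, $Y\sim\nu$ is good w.h.p. Define
$$\mathcal Y_x=\{y\in\operatorname{supp}\nu:\ y\text{ is good},\ \mathcal E(x,y)\le8wn,\ u(x)+v(y)\le\mathcal S+n\}.$$
Lemma A.1, (A.2) and (D.2) show that $Y\in\mathcal Y_X$ w.h.p. under $\pi$.

If $y,y'\in\mathcal Y_x$, then $\mathcal E(y,y')\le32wn$. By (B.1), $\bar y'$ is a neighbor of $y$. Hence either $d(y,y')\le\frac14$ or $d(y,y')>\frac12$. By the triangle inequality, $d\le\frac14$ is an equivalence relation on $\mathcal Y_x$. Its classes are the clusters.

A cluster contains at most $e^{68wn}$ label vectors, so its $\nu$-mass is at most $e^{68wn}q^{-n}$. On $\mathcal Y_x$, the density of $\pi(\cdot|x)$ with respect to $\nu$ is at most $e^{\mathcal S+n}$. By (D.1), each cluster has conditional mass at most $e^{(1-w)n}\le e^{-n}$. This proves (a).

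### D.2 Step 2: Show that the samplers concentrate

We claim that, uniformly in $x$ and in functions $\psi$ that are 1-Lipschitz for $d$,
$$\operatorname{Var}_{\hat\pi(\cdot|x)}\psi=o(1).\tag{D.3}$$
For a local sampler, changing one seed changes $\psi$ by $o(n^{-1/2})$. The Efron–Stein inequality gives (D.3).

For a Lipschitz sampler, the drift in (5) has Lipschitz constant $\ell\le c\Lambda+\frac13\log n$, because $g\le1$. By Grönwall's inequality, its endpoint is $ge^\ell$-Lipschitz in Cameron–Martin directions of the Brownian path. The function $\psi$ is $2N/\sqrt n$-Lipschitz in the Euclidean norm. The Gaussian Poincaré inequality bounds the variance by $4N^2g^2e^{2\ell}/n=O(n^{-1/3})$.

### D.3 Step 3: Compare the two conditional laws

Fix $x$. For a probability measure $\mu$, let $p(\mu)$ be the total mass of all clusters except the one that is heaviest under $\mu$. Assign the clusters one at a time to the lighter of two groups. The final masses differ by at most the largest cluster mass, so each group has mass at least $p(\mu)/2$.

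Let $\psi$ be the $d$-distance to the first group, truncated at $\frac12$. It equals $0$ on the first group and $\frac12$ on the second. Thus
$$\int|\psi-z|\,d\mu\ge p(\mu)/4\qquad\text{for every }z\in\mathbb R.\tag{D.4}$$

For (b), take $\mu=\pi(\cdot|x)$, and let $z$ be the mean of $\psi$ under $\hat\pi(\cdot|x)$. The function $|\psi-z|$ is 1-Lipschitz for $d$. Hence (D.3) and (D.4) give
$$W_d\big(\hat\pi(\cdot|x),\pi(\cdot|x)\big)\ge p(\pi(\cdot|x))/4-o(1).$$
By (a), $\mathbb E\,p(\pi(\cdot|X))\to1$, which proves (b).

For (c), take $\mu=\hat\pi(\cdot|x)$ instead. Then (D.3) and (D.4) give $p(\mu)=o(1)$. Let $C_x$ be the heaviest cluster under $\mu$, or the empty set if there are no clusters. Define
$$G=\{u(X)+v(Y)\le\mathcal S+n\}\cap\big(\{\mathcal E>8wn\}\cup\{Y\in C_X\}\big).$$
Both marginals of $\hat\pi$ equal $\nu$. So under $\hat\pi$, w.h.p. the potential bound holds and $Y$ is good. Together with $p(\mu)=o(1)$, this gives $\hat\pi(G)\to1$.

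On the other hand, (D.2) and (a) give $\pi(G)\le2e^{-n}$. Therefore
$$D_{\rm KL}(\hat\pi\Vert\pi)\ge\hat\pi(G)\log\frac1{\pi(G)}-\log2\ge(1-o(1))n.$$
Equation (A.1) completes the proof. ∎
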